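# Scaling Laws for Individual Data Points Oscillate in Power-Law Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covert, Ji, Hashimoto and Zou proposed that the expected contribution of a data point $z$ to a model trained on $k$ examples decays as $c(z)/k^{\alpha(z)}$, with an exponent that varies between points. We determine this expectation in a standard model of aggregate scaling laws: ridge-penalized least squares or logistic regression on Gaussian features, with a power-law spectrum and a power-law target below the saturation threshold. Suppose that residuals are nonzero and that the penalty decays more slowly than an explicit critical rate, as it does under optimal tuning. Then the proposed law fails for almost every point. The contribution is instead a common power of $k$, times the point's residual, times an explicit stationary Gaussian process in $\log k$. Almost every point alternates between helping and harming the model forever. Under optimal tuning, the common exponent is $1+\lambda/2\in(1,3/2)$, where $\lambda$ is the aggregate exponent. Power laws still fit well on short windows, and their exponents approach a Cauchy distribution that is the same for all points. We also find the exact rate at which data rankings expire as a dataset grows. For least squares with independent noise, the critical rate is sharp.

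## 1 Introduction

Aggregate scaling laws say that a model's excess loss falls as $k^{-\lambda}$ with the number $k$ of training examples (Kaplan et al., 2020). They do not say what any one example contributes. Covert et al. (2024) studied the expected reduction in test loss, $\psi_k(z)$, from adding a point $z$ to a random dataset of size $k$. They proposed the individualized scaling law

$$\psi_k(z)\approx \frac{c(z)}{k^{\alpha(z)}}. \tag{1}$$

Their experiments, mostly over $100\le k\le1000$, give good log-linear fits. The exponents differ between points and have a mode between 1 and 1.5. They left open how to analyze the expectation $\psi_k(z)$ and why the exponents differ. These questions matter in practice: if (1) holds, two numbers measured on small datasets determine the worth of an example at every larger scale.

We answer both questions for regularized least squares and logistic regression on Gaussian features with a power-law spectrum and target. Under Assumption 2.1, and for a range of penalties that includes optimal tuning, we prove

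$$\psi_k(z)= c_*\,k^{-\alpha}\big(\epsilon(z)\,G(\gamma\log k)+o(1)\big). \tag{2}$$

Here $\epsilon(z)$ is the point's residual, $\gamma$ is the decay rate of the penalty, and $G$ is a smooth stationary Gaussian process whose randomness comes from the draw of $z$. The exponent $\alpha$ is the same for all points.

The mechanism is simple. At size $k$ the model is learning one band of the spectrum. A point helps if that band moves its prediction toward its label. As $k$ grows the band moves on, and the point's coordinates in the new band are independent of those in the old one.

**Our contributions.**

1. We prove (2) and deduce that, when residuals are nonzero, almost no point obeys (1).
2. For least squares with independent noise, we locate the penalty rate beyond which (1) does hold. We also show that sign changes persist for irregular targets, for noiseless least squares, and for a Matérn kernel with a random target.
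3. We derive the limiting distribution of fitted exponents, which shows how (1) can appear to hold with heterogeneous exponents.
4. We compute how well valuations and selections made at one dataset size transfer to another.

**Related work.** The closest results are those of Covert et al. (2024, Appendix A). They expand marginal contributions in fixed dimension, with remainders controlled in probability, and explicitly leave the expectation over datasets open. Tamine et al. (2026) obtain Shapley asymptotics for utilities that are fixed smooth functions of a mean embedding. Cui (2026) finds the distribution of leave-one-out parameter changes for isotropic data in proportional dimension. To our knowledge, no earlier work determines $\psi_k(z)$ for a fixed point across dataset sizes under a power-law spectrum.

The model comes from the theory of aggregate learning curves (Caponnetto and De Vito, 2007; Marteau-Ferey et al., 2019; Bordelon et al., 2020; Bahri et al., 2024). It is known that the best data to select can depend on scale (Sorscher et al., 2022; Goyal et al., 2024), and that pointwise learning curves can be non-monotone (Kaplun et al., 2022). Our proofs use influence and Newton-step approximations (Koh and Liang, 2017; Rubinstein and Hopkins, 2025), leave-one-out arguments (El Karoui, 2018), and Lamperti's (1962) correspondence between self-similar and stationary processes.

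## 2 Individualized scaling under power-law spectra

Data points are pairs $z=(x,y)$, and $\mathcal D$ consists of $k$ independent draws. The learner is

$$w_{\mathcal D}=\arg\min_w\ \sum_{(x_i,y_i)\in\mathcal D}\ell(\langle w,x_i\rangle,y_i)+\frac{k\kappa}{2}\|w\|^2,\qquad \kappa=\kappa_0k^{-\gamma},\quad \kappa_0>0.$$

The fit on $\mathcal D\cup\{z\}$ uses the same penalty. The case $\gamma=1$ is a penalty that does not depend on the dataset size. With $\mathcal L$ the population loss, define

$$\Delta(z,\mathcal D)=\mathcal L(w_{\mathcal D})-\mathcal L(w_{\mathcal D\cup\{z\}}),\qquad \psi_k(z)=\mathbb E_{\mathcal D}\,\Delta(z,\mathcal D).$$

Probabilities and correlations involving $\psi_k$ refer to the draw of $z$.

**Assumption 2.1.**

- **(A1) Features.** $x_j=\sqrt{\mu_j}\,g_j$ for $j\ge1$, with $g_j$ independent standard normal. The $\mu_j$ are nonincreasing and $\mu_j\sim c_0j^{-a}$, with $c_0>0$ and $a>1$.
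- **(A2) Loss.** $\ell(t,y)=b(t)-yt$, where $b\in C^3$, $b''>0$, and $b''$ and $b'''$ are bounded. The label has all moments. The population loss has a minimizer $f^*(x)=\sum_j\theta_jg_j$ among linear functions with coefficients in $\ell^2$.
- **(A3) Target.** For some $A,\delta_0>0$ and $0<r<1$,
$$F(u):=\sum_{\mu_j\le u}\theta_j^2=Au^{2r}\big(1+O(u^{\delta_0})\big)\qquad(u\downarrow0).$$

Least squares has $b(t)=t^2/2$, and logistic regression has $b(t)=\log(1+e^t)$. The model need not be well specified. Condition (A3) holds, for example, when $\mu_j=j^{-a}$ and $\theta_j^2=j^{-1-2ar}$. Ridge regression saturates at $r=1$.

The residual is $\epsilon(z)=y-b'(f^*(x))$. It never vanishes in logistic regression with $y\in\{0,1\}$. Two penalty rates play a role:

$$\gamma^*=\frac{a}{1+2ar}\ <\ \gamma_c=\frac{a}{1+ar}.$$

The first is the usual optimal tuning, which balances squared bias and variance.

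### 2.1 The oscillating scaling law

Define the correlation function

$$\rho(\tau)=\frac{3\,[\sinh(r\tau)\cosh(\tau/2)-2r\cosh(r\tau)\sinh(\tau/2)]}{2r(1-4r^2)\sinh^3(\tau/2)}, \tag{3}$$

extended by continuity at $\tau=0$ and $r=1/2$. It is positive and decays like $e^{-(1-r)|\tau|}$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $0<\gamma<\gamma_c$. Put $\alpha=1+\gamma r$. There are constants $c_*,\eta>0$ and, on an extension of the probability space of $z$, a smooth centered stationary Gaussian process $G$ with covariance $\rho$, such that*

$$\psi_k(z)=c_*k^{-\alpha}\big(\epsilon(z)\,G(\gamma\log k)+O(k^{-\eta})\big)$$

*almost surely and in every $L^p$, $p<\infty$.*

*If $\gamma\le\gamma^*$, the expected excess loss is of order $k^{-\lambda}$ with $\lambda=2\gamma r<1$, so that*

$$\alpha=1+\lambda/2\in(1,3/2).$$

Differentiating the aggregate law suggests an average contribution of order $k^{-1-\lambda}$. A typical contribution is polynomially larger, and positive and negative contributions nearly cancel.

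The *logarithmic density* of $E\subset\mathbb N$ is $\lim_{K\to\infty}(\log K)^{-1}\sum_{k\in E,\,k\le K}1/k$. It is the fraction of scales that $E$ occupies.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, suppose $\epsilon(z)\ne0$ almost surely. Then almost surely:*

1. *The sets $\{k:\psi_k(z)>0\}$ and $\{k:\psi_k(z)<0\}$ each have logarithmic density $1/2$.*
2. *For fixed $q>1$, the set $\{k:\psi_k(z)\psi_{\lceil qk\rceil}(z)<0\}$ has logarithmic density $\pi^{-1}\arccos\rho(\gamma\log q)$.*
3. *There is no exponent $\alpha(z)$ for which $k^{\alpha(z)}|\psi_k(z)|$ eventually stays between two positive constants.*
4. *Any fixed number $n$ of independently drawn points are ranked in each of the $n!$ orders on a set of positive logarithmic density.*

The proofs allow the added point to carry any label with finite moments. Thus, in logistic regression, even a point whose label was flipped is helpful at half of all scales.

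### 2.2 Scope of the oscillation

The next result shows that the threshold $\gamma_c$ cannot be improved. It also shows that sign changes do not depend on an exact power-law target, on label noise, or on Gaussian features.

**Theorem 2.4.**

**(a) Sharp threshold.** *Assume (A1)–(A3) with the squared loss. Let $y=f^*(x)+\epsilon$, with $\epsilon$ centered, independent of $x$, and of variance $\sigma^2>0$. If $\gamma_c<\gamma<a$, then for some constant $c'>0$, almost surely,*

$$\psi_k(z)=c'k^{-(2-\gamma/a)}\big((2-1/a)\sigma^2-\epsilon^2+o(1)\big).$$

**(b) Irregular targets.** *Assume (A1), (A2) and $\epsilon(z)\neq0$ almost surely. In place of (A3), assume only that $r:=\liminf_{u\downarrow0}\log F(u)/(2\log u)$ lies in $(0,1)$. If $0<\gamma<\gamma_c$, then $\psi_k(z)$ changes sign infinitely often for almost every $z$.*

**(c) Noiseless labels.** *Assume (A1)–(A3) with the squared loss, $y=f^*(x)$ and $0<\gamma<a$. For almost every $z$, the set $\{k:\psi_k(z)<0\}$ has logarithmic density*

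$$\frac1\pi\arccos\sqrt{\frac{3r}{1+2r}}\in\Big(0,\frac12\Big).$$

**(d) A Matérn kernel.** *Let $x$ be uniform on the $d$-dimensional torus, and let $a>1$ and $0<r<1$. Use kernel ridge regression with Fourier eigenvalues $(1+|n|^2)^{-ad/2}$, $n\in\mathbb Z^d$, and $0<\gamma<\gamma_c$. Draw $f^*$ from the centered stationary Gaussian field with spectral weights $(1+|n|^2)^{-d(1+2ar)/2}$. Let $y=f^*(x)+\epsilon$ with independent $N(0,\sigma^2)$ noise, $\sigma>0$. For fixed $q>1$, (2) holds almost surely along $k=\lceil q^i\rceil$, $i\to\infty$, with $\alpha=1+\gamma r$ and covariance (3). In particular, for almost every target, the value of almost every point changes sign infinitely often.*

In the setting of (a), the law (1) therefore fails for $\gamma<\gamma_c$ and holds for $\gamma_c<\gamma<a$. It holds only for a learner that is regularized far less than is optimal, and then the exponent is common to all points with a nonzero coefficient. As $a\to\infty$, the coefficient becomes the factor $2\sigma^2-\epsilon^2$ that Covert et al. found in fixed dimension.

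## 3 Scaling law estimation

We now ask what a fit of (1) measures. Fix $n\ge2$ and $q>1$, and put $t_i=\frac{i-1}{n-1}\log q$. Following Covert et al., regress $\log|\psi_{k_i}(z)|$ on $\log k_i$ at the sizes $k_i=\lceil e^{t_i}k\rceil$. Call the fitted parameters $\hat\alpha_k(z)$ and $\log|\hat c_k(z)|$. Define

$$\mathcal A_q=\alpha-\sum_{i=1}^n\frac{t_i-\bar t}{\sum_j(t_j-\bar t)^2}\,\log|G(\gamma t_i)|,$$

where $\bar t$ is the mean of the $t_i$.

**Theorem 3.1.** *Under the hypotheses of Corollary 2.3:*

1. *As $k\to\infty$, $\hat\alpha_k(z)$ converges in law to $\mathcal A_q$ and is asymptotically independent of every fixed function of $z$. For almost every fixed $z$, the logarithmically averaged distribution of $\hat\alpha_k(z)$ over $k$ has the same limit.*
2. *The law of $\mathcal A_q$ has no atoms and is symmetric about $\alpha$. As $q\downarrow1$, it tends to the Cauchy law with center $\alpha$ and scale $\gamma\sqrt{(1-r^2)/5}$.*
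3. *The $R^2$ of the fit tends to 1 in probability as $k\to\infty$ and then $q\downarrow1$.*
4. *$\log|\hat c_k|=(\hat\alpha_k-\alpha)\log k+O_P(1)$.*

The spread of the exponents survives even with exact knowledge of $\psi_k$. It records where each point happens to be in its oscillation, and every point eventually displays the whole distribution.

Several observations of Covert et al. have counterparts here. Fits are good on short windows. The exponents are heterogeneous and, for $\gamma\le\gamma^*$, centered in $(1,3/2)$. They are almost collinear with $\log|\hat c_k|$. Extreme exponents go with small contributions, because the local exponent is $\alpha-\gamma G'/G$.

## 4 Applications

### 4.1 Application to data valuation

The distributional Shapley value (Ghorbani et al., 2020), with minimum cardinality $k_0$, is the average $\nu_k$ of $\psi_{k_0},\dots,\psi_k$.

**Corollary 4.1.** *Under the hypotheses of Corollary 2.3, fix $q>1$. As $k\to\infty$:*

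1. *$\operatorname{Corr}(\psi_k,\psi_{\lceil qk\rceil})\to\rho(\gamma\log q)$.*
2. *Two independent points are ranked differently at sizes $k$ and $\lceil qk\rceil$ with probability tending to $\pi^{-1}\arccos\rho(\gamma\log q)$.*
3. *$\operatorname{Corr}(s,\psi_k)\to0$ for every fixed nonconstant score $s\in L^2$. Also $\operatorname{Corr}(\nu_k,\psi_k)\to0$ for every sufficiently large fixed $k_0$.*

These limits depend only on $r$ and $\gamma$. The loss and the label distribution affect them only through $r$.

### 4.2 Application to point addition

**Corollary 4.2.** *Under the same hypotheses, fix $p\in(0,1)$ and select the top fraction $p$ of the population according to $\psi_k$. Divide their mean value at size $\lceil qk\rceil$ by that of the best fraction $p$ at that size. The ratio tends to $\rho(\gamma\log q)$.*

For example, take $\mu_j=j^{-2}$, $\theta_j=1/j$ and a fixed penalty. Then $r=1/4$, $\gamma=\gamma^*=1$, $\alpha=5/4$, and (3) reduces to $\rho(\tau)=\operatorname{sech}^3(\tau/4)$. The limits are as follows.

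| Growth factor $q$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Fraction of the best value retained | 0.96 | 0.62 | 0.19 | 0.04 |
| Probability that a pair is reversed | 0.09 | 0.29 | 0.44 | 0.49 |

## 5 Discussion

In the model studied here, the value of an example belongs to a scale. A power law fitted to that value describes a local stretch of a stationary process, and (3) gives the rate at which the measurement goes out of date.

The results concern independent sampling, population test loss and ridge-penalized convex learning. They do not cover feature learning, a fixed finite test set, separable logistic regression, targets with $r\ge1$, or the boundary $\gamma=\gamma_c$. We ran no experiments and do not claim that those of Covert et al. lie in our asymptotic regime. In particular, they observed an association between exponents and distance to the decision boundary, which vanishes in our limit and needs another explanation. Their experiments suggest a direct test of (2): follow individual points over several decades of $k$ and compare the frequency of sign changes with Corollary 2.3.

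## A Proofs

### A.1 Notation and tools

Write $Y=\tilde O(h_k)$ if $\|Y\|_{L^p}\le C_{p,\delta}k^\delta h_k$ for all $p<\infty$ and $\delta>0$. Vectors and operators are measured in norm. These bounds respect sums, products, conditional expectations, and maxima of $k$ terms with uniform constants. By Markov's inequality and Borel–Cantelli, they imply $Y=O(k^\delta h_k)$ almost surely.

An event is *overwhelming* if its complement has probability smaller than every power of $1/k$.

Let $\Sigma=\operatorname{diag}(\mu_j)$, and change coordinates by

$$\tilde x=(\Sigma+\kappa)^{-1/2}x,\qquad v=(\Sigma+\kappa)^{1/2}w,\qquad S=\Sigma(\Sigma+\kappa)^{-1}\preceq I.$$

Then $\tilde x=S^{1/2}g$. Put

$$N=\operatorname{tr}S\asymp\kappa^{-1/a},\qquad V=N/k,\qquad R=\kappa^{2r}+V,\qquad \hat S=\frac1k\sum_i\tilde x_i\tilde x_i^\top.$$

We always have $0<\gamma<a$, so $V$ and $R$ are polynomially small. The learner's solution $\hat v$ minimizes

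$$J(v)=\frac1k\sum_i\ell(\langle v,\tilde x_i\rangle,y_i)+\frac12\langle v,(I-S)v\rangle.$$

This objective is strongly convex with modulus at least $\kappa/(\mu_1+\kappa)$. Hence all random quantities below are $\tilde O(k^M)$ for some $M$, and it suffices to prove $\tilde O$ bounds on overwhelming events.

We use three standard facts.

- **(T1)** If $u=\tilde O(h)$ is independent of $\tilde x$, then $\langle u,\tilde x\rangle=\tilde O(h)$. Indeed, the inner product is conditionally Gaussian with variance at most $\|u\|^2$.
- **(T2)** The mean of $k$ independent, identically distributed, centered Hilbert space vectors, each $\tilde O(h)$, is $\tilde O(h/\sqrt k)$. This is the Marcinkiewicz–Zygmund inequality.
- **(T3)** If the $u_i$ are independent copies of $u=\tilde O(\sqrt N)$ and $\|\mathbb Euu^\top\|\asymp1$, then $k^{-1}\sum_iu_iu_i^\top-\mathbb Euu^\top=\tilde O(\sqrt V)$.

For (T3), truncate at $\|u\|^2\le k^\delta N$ and apply the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7), passing to the limit from finite-rank projections. That inequality says that independent centered self-adjoint $Z_i$ with $\|Z_i\|\le B$ and $\sum_i\mathbb EZ_i^2\preceq W$ satisfy

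$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Bt/3}\Big)\qquad\text{for }t\ge\|W\|^{1/2}+B/3.$$

### A.2 Expansion of the expected contribution

Let $\phi(s)=s/(1+s)^2$. Put $M(s)=\mathbb E\,b''(sZ)$ for standard normal $Z$, and $m=M(\|\theta\|)>0$.

**Proposition A.1.** *Assume (A1), (A2), $\theta\ne0$, $0<\gamma<a$, and $F(u)\le Cu^{2r}$ for some $0<r<1$. Then*

$$k\psi_k(z)=\epsilon(z)X_k+\tilde O(R+\kappa),\qquad X_k=\sum_j\theta_jg_j\,\phi(m\mu_j/\kappa).$$

*Proof.* Write $\mathcal E=R+\kappa$.

**Step 0: the population problem.** View the population loss as a function of the coefficient vector $\vartheta$ of $g$. By Gaussian integration by parts and the optimality of $\theta$, its gradient is $M(\|\vartheta\|)\vartheta-m\theta$.

Its Hessian is bounded and Lipschitz in operator norm, because $b''$ and $b'''$ are bounded. At $\theta$, the Hessian has the form

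$$Q=\mathbb E[b''(f^*)gg^\top]=mI+m'\theta\theta^\top$$

for a constant $m'$. Its eigenvalues, $m$ and $\mathbb E[b''(\|\theta\|Z)Z^2]$, are positive.

Write $L(v)$ for the population loss at $\vartheta=S^{1/2}v$. Put $H_0=S^{1/2}QS^{1/2}$ and $H=H_0+I-S$, so that $H\succeq cI$. Define

$$\bar\theta_j=\frac{m\mu_j\theta_j}{m\mu_j+\kappa},\qquad \bar v=S^{-1/2}\bar\theta,\qquad \omega=mS^{1/2}(\bar\theta-\theta),\qquad \beta=\sum_j\frac{\kappa\,\theta_j^2}{m\mu_j+\kappa}.$$

Summing over dyadic ranges of $\mu_j$ gives $\|\bar\theta-\theta\|=O(\kappa^r)$ and $\beta=\tilde O(\kappa^{2r}+\kappa)$. Cauchy–Schwarz also gives $\beta=O(\kappa^r)$.

Since $M$ is Lipschitz and $0\le\|\theta\|^2-\|\bar\theta\|^2\le2\beta$, we have $\nabla L(\bar v)=\omega+O(\beta)$. Direct substitution gives $(I-S)\bar v=-\omega$. Therefore

$$\nabla J(\bar v)=\xi+O(\beta),\qquad \xi:=\nabla J(\bar v)-\mathbb E\nabla J(\bar v)=\tilde O(\sqrt V), \tag{4}$$

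where the last bound is (T2).

**Step 1: local strong convexity.** Let $J^{(i)}$ be $J$ with term $i$ deleted, and let $J^+=J+k^{-1}\ell(\langle\cdot,\tilde x\rangle,y)$. Call their minimizers $v^{(i)}$ and $v^+$. We claim that, on an overwhelming event, all these objectives have Hessian at least $cI$ on the unit ball around $\bar v$.

By (T2) and (T3), we may assume that $\|\hat S-S\|\le1/4$ and that $k^{-1}\sum_i\langle v,\tilde x_i\rangle^2\le C_1$ throughout the ball. Choose $\tau\in(0,1/64)$ so small that, with $n=\lfloor\tau k\rfloor+1$, we have $\binom kn\le e^{k/64}$ for large $k$.

For a set $T$ of $n$ indices, the operator with columns $(\tilde x_i)_{i\in T}$ has expected norm at most $\sqrt n+\sqrt N$ (Gordon, 1985). By Gaussian concentration, its norm exceeds this bound by more than $\sqrt k/4$ with probability at most $e^{-k/32}$. A union bound gives, on an overwhelming event,

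$$\Big\|\frac1k\sum_{i\in T}\tilde x_i\tilde x_i^\top\Big\|\le\frac14\qquad\text{for every such }T.$$

For $v$ in the ball, at most $\tau k$ indices have $\langle v,\tilde x_i\rangle^2>C_1/\tau$. Place them, and the deleted index if there is one, in a set $T$. On the remaining indices, $b''(\langle v,\tilde x_i\rangle)\ge c_1$ for a constant $c_1\in(0,1]$. The Hessian is thus at least

$$c_1\Big(\hat S-\frac1k\sum_{i\in T}\tilde x_i\tilde x_i^\top+I-S\Big)\succeq \frac{c_1}2I.$$

**Step 2: localization.** By (4), each objective has gradient $\tilde O(\sqrt R)$ at $\bar v$. Step 1 and convexity place each minimizer within $\tilde O(\sqrt R)$ of $\bar v$.

The gradient $\nabla J(v^{(i)})$ consists of a single loss term, and $v^{(i)}$ is independent of $\tilde x_i$. By (T1) this gradient is $\tilde O(\sqrt N/k)$. The same holds for $\nabla J^+(\hat v)$. Hence

$$\hat v-v^{(i)}=\tilde O(\sqrt N/k),\qquad v^+-\hat v=\tilde O(\sqrt N/k). \tag{5}$$

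Apply (T1) to $v^{(i)}-\bar v$, use (5) with Cauchy–Schwarz, and recall that $\|\bar\theta-\theta\|=O(\kappa^r)$. Arguing in the same way for $z$, we obtain

$$\max_i|\langle\hat v,\tilde x_i\rangle-f^*(x_i)|=\tilde O(\sqrt R),\qquad \langle v^+,\tilde x\rangle-f^*(x)=\tilde O(\sqrt R). \tag{6}$$

**Step 3: linearization.** The first bound in (6) also holds at $\bar v$, and hence on the segment $[\bar v,\hat v]$. Use the bound on $b'''$, and apply (T3) to the vectors $\sqrt{b''(f^*(x_i))}\,\tilde x_i$. This gives

$$\sup_{v\in[\bar v,\hat v]}\|\nabla^2J(v)-H\|=\tilde O(\sqrt R).$$

Expanding $\nabla J(\hat v)=0$ around $\bar v$ now yields

$$\hat v-\bar v=-H^{-1}\xi+\tilde O(\mathcal E). \tag{7}$$

By Step 0,

$$\nabla L(\hat v)=\omega+H_0(\hat v-\bar v)+\tilde O(\mathcal E),\qquad \nabla L(\hat v)=\tilde O(\sqrt R).$$

With $\hat H=\nabla^2J(\hat v)$, it follows that

$$\hat u:=\hat H^{-1}\nabla L(\hat v)=H^{-1}\omega-H^{-1}H_0H^{-1}\xi+\tilde O(\mathcal E),\qquad \hat u=\tilde O(\sqrt R). \tag{8}$$

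**Step 4: adding the point.** Put $\epsilon^+=y-b'(\langle v^+,\tilde x\rangle)$. By (6), $\epsilon^+=\epsilon+\tilde O(\sqrt R)$. Let $D=k^{-1}\epsilon^+\hat H^{-1}\tilde x$. Optimality of $v^+$ gives $\nabla J(v^+)=\hat HD$.

The vector $\hat H^{-1}\tilde x_i$ is independent of $\tilde x$, so (T1) gives $\max_i|\langle D,\tilde x_i\rangle|=\tilde O(\sqrt N/k)$. By Taylor's theorem,

$$\nabla J(\hat v+D)-\hat HD=\frac1k\sum_is_i\tilde x_i,\qquad |s_i|\le C\langle D,\tilde x_i\rangle^2.$$

The norm of this vector is at most $\|\hat S\|^{1/2}\max_i|s_i|=\tilde O(V/k)$. Step 1 therefore implies

$$v^+-\hat v=D+\tilde O(V/k).$$

Since $\nabla^2L$ is bounded, (5), (8) and (T1) give

$$k\Delta(z,\mathcal D)=-\epsilon^+\langle\hat u,\tilde x\rangle+\tilde O(V)=-\epsilon\,\big\langle H^{-1}\omega-H^{-1}H_0H^{-1}\xi,\ \tilde x\big\rangle+\tilde O(\mathcal E).$$

The term containing $\xi$ has mean zero over $\mathcal D$. Thus

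$$k\psi_k(z)=-\epsilon\langle H^{-1}\omega,\tilde x\rangle+\tilde O(\mathcal E).$$

**Step 5: diagonalization.** Write $H=\bar H+m'\tilde\theta\tilde\theta^\top$, where $\bar H=mS+I-S$ and $\tilde\theta=S^{1/2}\theta$. Then

$$H^{-1}\omega-\bar H^{-1}\omega=-m'\langle\tilde\theta,\bar H^{-1}\omega\rangle\,H^{-1}\tilde\theta.$$

This is $O(\beta)$, because $|\langle\tilde\theta,\bar H^{-1}\omega\rangle|=\sum_j\theta_j^2\phi(m\mu_j/\kappa)\le\beta$. Finally, $-\langle\bar H^{-1}\omega,\tilde x\rangle=X_k$ by substitution. ∎

**Remark.** One could instead use the penalty $(k+1)\kappa_0(k+1)^{-\gamma}$ in the second fit. This perturbs the gradient at $v^+$ by $O(1/k)(I-S)v^+=\tilde O(\sqrt R/k)$, and so changes $\Delta$ by $\tilde O(R/k)$. Proposition A.1 and Theorem 2.2 hold under either convention.

### A.3 Proof of Theorem 2.2

Put $\phi_0(s)=1/(1+s)$ and $\phi_1=\phi$.

**Lemma A.2.** *Let $\mu_j\downarrow0$, and let $\zeta_j$ be independent centered Gaussians with summable variances. Suppose that $\sum_{\mu_j\le u}\mathbb E\zeta_j^2$ satisfies the asymptotic relation in (A3). On an extended probability space there is a smooth, jointly stationary, mixing, centered Gaussian pair $(G_0,G_1)$ with unit variances such that, for constants $C_0,C_1,\eta>0$,*

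$$e^{rt}\sum_j\zeta_j\phi_i(\mu_je^t)=C_iG_i(t)+O_{L^p}(e^{-\eta t})\qquad(t\to\infty;\ i=0,1;\ p<\infty).$$

*The process $G_1$ has covariance $\rho$ and nonsingular finite-dimensional distributions. Moreover,*

$$\operatorname{Var}G_1'(t)=\frac{1-r^2}5,\qquad \mathbb E\,G_0(t)G_1(t)=\sqrt{\frac{3r}{1+2r}}.$$

*Proof.* Put $s_j=\sum_{i\ge j}\mathbb E\zeta_i^2$. By adjoining independent Brownian bridges, construct a Brownian motion $W$ on $[0,\infty)$ with $\zeta_j=W(s_j)-W(s_{j+1})$. Let $\mu(s)=\mu_j$ on $(s_{j+1},s_j]$, and let $\bar\mu(s)=(s/A)^{1/(2r)}$. The sum in the lemma equals $\int_0^{s_1}\phi_i(\mu(s)e^t)\,dW(s)$.

We may assume $\delta_0<1-r$. Since $F(\mu(s)-)<s\le F(\mu(s))$, we have

$$|\log\mu(s)-\log\bar\mu(s)|\le C\bar\mu(s)^{\delta_0}\qquad\text{on }(0,s_1].$$

Also $|s\phi_i'(s)|\le\phi_i(s)$. Replacing the integral by $\int_0^\infty\phi_i(\bar\mu(s)e^t)\,dW(s)$ therefore incurs a centered Gaussian error with variance at most

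$$C\int_0^\infty u^{2r+2\delta_0-1}\phi_i(ue^t)^2\,du+C\int_{\bar\mu(s_1)}^\infty u^{2r-1}\phi_i(ue^t)^2\,du=O\big(e^{-2(r+\delta_0)t}\big).$$

After multiplication by $e^{rt}$, the new integrals have covariances

$$2rA\int_{\mathbb R}h_i(s+t)\,h_j(s+t')\,ds,\qquad h_i(s)=e^{rs}\phi_i(e^s).$$

They are therefore jointly stationary. All derivatives of $h_i$ lie in $L^2$, so the paths are smooth. The covariances tend to zero at infinity, which implies mixing for a stationary Gaussian process (Maruyama, 1949). Distinct translates of $h_1$ are linearly independent, as the Fourier transform shows. This gives nonsingularity.

To compute the covariance, start from

$$\int_0^\infty\frac{u^s\,du}{(u+p)(u+p')}=\frac{\pi}{\sin\pi s}\,\frac{p^s-p'^s}{p-p'}\qquad(|s|<1).$$

Apply $\partial_p\partial_{p'}$ and continue analytically to $s=1+2r$. Set $p=e^{\tau/2}$ and $p'=e^{-\tau/2}$, and divide by the value at $\tau=0$. The result is (3).

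Next, $h_1'/h_1=1+r-2P$, where $P=e^s/(1+e^s)$. Under the probability density proportional to $h_1^2$, the variable $P$ has law $\operatorname{Beta}(2+2r,2-2r)$. Its mean is $(1+r)/2$ and its variance is $(1-r^2)/20$. This gives $\operatorname{Var}G_1'$.

Finally, $\int h_0^2$, $\int h_0h_1$ and $\int h_1^2$ are the beta integrals $\mathrm B(2r+j,2-2r)$ for $j=0,1,2$. These give the last formula. ∎

Apply the lemma with $\zeta_j=\theta_jg_j$ and $t=\gamma\log k+\log(m/\kappa_0)$. Let $G$ be $G_1$ shifted by $\log(m/\kappa_0)$. Then

$$X_k=C_1(\kappa/m)^r\big(G(\gamma\log k)+\tilde O(k^{-\gamma\eta})\big).$$

The ratio $(R+\kappa)/\kappa^r$ is polynomially small because $0<r<1$ and $\gamma r<1-\gamma/a$. The latter inequality is exactly $\gamma<\gamma_c$. Proposition A.1 now gives the expansion in Theorem 2.2.

If $\gamma\le\gamma^*$, then $V=O(\kappa^{2r})$. By (7), the fitted coefficient vector satisfies

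$$\hat\vartheta-\theta=(\bar\theta-\theta)-S^{1/2}H^{-1}\xi+\tilde O(\mathcal E).$$

Here $\|\bar\theta-\theta\|^2\asymp\kappa^{2r}$ by (A3), $\mathbb E\xi=0$, and $\mathbb E\|\xi\|^2=O(V)$. The excess loss is $\frac12\langle\hat\vartheta-\theta,Q(\hat\vartheta-\theta)\rangle+O(\|\hat\vartheta-\theta\|^3)$. Its expectation is therefore of order $\kappa^{2r}$. ∎

### A.4 Proofs of Corollary 2.3, Theorem 3.1 and Corollaries 4.1–4.2

Fix $q_1,\dots,q_n\ge1$, and put

$$Y_k=\big(c_*^{-1}(q_ik)^\alpha\,\psi_{\lceil q_ik\rceil}(z)\big)_{i\le n}.$$

Let $\mathbf G$ have the law of $(G(\gamma\log q_i))_{i\le n}$ and be independent of $z$.

**Lemma A.3.** *Under the hypotheses of Theorem 2.2, $Y_k$ is bounded in every $L^p$, and:*

*(i) Jointly with any fixed function of $z$, $Y_k$ converges in law to $\epsilon(z)\mathbf G$.*

*(ii) For almost every $z$, the measures $(\log K)^{-1}\sum_{k\le K}k^{-1}\delta_{Y_k}$ converge weakly to the law of $\epsilon(z)\mathbf G$ with $z$ held fixed.*

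*Both statements hold jointly for finitely many independent points, with independent copies of $\mathbf G$.*

*Proof.* The oscillation of $G$ on an interval of length $O(1/k)$ is bounded by the integral of $|G'|$, so it is $\tilde O(1/k)$. With $k=\lfloor e^{t/\gamma}\rfloor$, Theorem 2.2 thus gives

$$Y_k-\epsilon\,\big(G(t+\gamma\log q_i)\big)_{i\le n}\longrightarrow0$$

almost surely and in every $L^p$.

For bounded $h$ and $f$, mixing gives

$$\mathbb E\big[h(z)f(G(t+\cdot))\big]=\mathbb E\big[\mathbb E[h(z)\mid G]\,f(G(t+\cdot))\big]\to\mathbb Eh(z)\,\mathbb Ef(G).$$

This proves (i). For (ii), apply Birkhoff's ergodic theorem to a countable convergence-determining family of functions. The values of $t$ corresponding to a given $k$ form an interval of length asymptotic to $\gamma/k$, which produces the logarithmic weights. Independent copies of $G$ are jointly mixing, so the same proof covers several points. ∎

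We also use Sheppard's formula: centered jointly normal variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$.

**Corollary 2.3.** Parts 1, 2 and 4 follow from (ii), since the relevant sets have null boundary under the limit law. For part 3, (ii) implies that $k^\alpha|\psi_k(z)|$ has lower limit $0$ and upper limit $\infty$. This is incompatible with $k^\alpha|\psi_k(z)|\asymp k^{\alpha-\alpha(z)}$ for any $\alpha(z)$. ∎

**Theorem 3.1.** Take $q_i=e^{t_i}$. Then

$$\log|\psi_{k_i}|=\log c_*-\alpha\log k_i+\log|Y_{k,i}|+o(1).$$

The regression weights converge to those in $\mathcal A_q$. They sum to zero, so $\log|\epsilon|$ cancels in the limit. Lemma A.3 and the continuous mapping theorem give part 1.

The law of $\mathcal A_q$ has no atoms because $\mathbf G$ is nonsingular. Time reversal preserves the law of $G$ and changes the sign of the weights, which gives symmetry. As $q\downarrow1$, smoothness gives $\mathcal A_q\to\alpha-\gamma G'(0)/G(0)$ almost surely. The variables $G(0)$ and $G'(0)$ are independent normals with variances $1$ and $(1-r^2)/5$. This proves part 2.

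The $R^2$ converges in law to that of the regression of $-\alpha t_i+\log|G(\gamma t_i)|$ on $t_i$. Almost surely this function of $t$ is smooth near zero with nonzero derivative, which gives part 3. Part 4 is the formula for the regression intercept, together with $\log|Y_{k,i}|=O_P(1)$. ∎

**Corollary 4.1.** Part 1 follows from (i) and uniform integrability. For part 2, condition on the two residuals in the limit. The differences in value at the two sizes are then centered jointly normal with correlation $\rho(\gamma\log q)$, and Sheppard's formula applies.

By (i), $k^\alpha\psi_k$ tends weakly to zero in $L^2$, while its variance tends to $c_*^2\mathbb E\epsilon^2>0$. This proves the claim about fixed scores.

Since $\alpha>1$, the sum $\Psi_{k_0}=\sum_{j\ge k_0}\psi_j$ converges in $L^2$, and $k\nu_k\to\Psi_{k_0}$ in $L^2$. It remains to check that $\Psi_{k_0}$ is nonconstant. By part 1 and dominated convergence, as $k_0\to\infty$,

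$$k_0^{2\alpha-1}\operatorname{Cov}(\Psi_{k_0},\psi_{k_0})\longrightarrow c_*^2\,\mathbb E\epsilon^2\int_1^\infty q^{-\alpha}\rho(\gamma\log q)\,dq>0.\qquad∎$$

**Corollary 4.2.** At both sizes, the normalized selection threshold converges to the upper $p$-quantile $t_p$ of $\epsilon\mathbf G_1$, where $q_1=1$ and $q_2=q$. By (i) and uniform integrability, the ratio tends to

$$\frac{\mathbb E[\epsilon\mathbf G_2\mathbf 1\{\epsilon\mathbf G_1>t_p\}]}{\mathbb E[\epsilon\mathbf G_1\mathbf 1\{\epsilon\mathbf G_1>t_p\}]}.$$

The denominator is positive. The ratio equals $\rho(\gamma\log q)$, because $\mathbb E[\mathbf G_2\mid\mathbf G_1,\epsilon]=\rho(\gamma\log q)\mathbf G_1$. ∎

### A.5 Proof of Theorem 2.4

For the squared loss, $m=1$, $H=I$, and $\bar v$ is the exact penalized population minimizer. Define the bias at $x$ by

$$U_k(x)=f^*(x)-\langle\bar v,\tilde x\rangle=\sum_j\theta_jg_j\,\phi_0(\mu_j/\kappa).$$

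We have the exact identities

$$\hat H=I+\hat S-S,\qquad \hat v-\bar v=-\hat H^{-1}\xi,\qquad \hat u=\hat H^{-1}(\omega-S\hat H^{-1}\xi),\qquad X_k=-\langle\omega,\tilde x\rangle.$$

Put $\hat\epsilon=\epsilon+U_k(x)+\langle\hat H^{-1}\xi,\tilde x\rangle$ and $h=\langle\tilde x,\hat H^{-1}\tilde x\rangle/k$. The Sherman–Morrison formula gives

$$k\Delta=-\frac{\hat\epsilon}{1+h}\langle\hat u,\tilde x\rangle-\frac{\hat\epsilon^2}{2k(1+h)^2}\|S^{1/2}\hat H^{-1}\tilde x\|^2. \tag{9}$$

By (T3), $\hat H^{-1}=I+\tilde O(\sqrt V)$ and $h=\tilde O(V)$. By (T2),

$$\xi=\xi_0+\tilde O(\kappa^r\sqrt V),\qquad \xi_0=-\frac1k\sum_i\epsilon_i\tilde x_i.$$

**(a)** Here $\kappa^r/V$ is polynomially small. By (9) and (T1),

$$k\Delta=\epsilon\langle\hat H^{-1}S\hat H^{-1}\xi_0,\tilde x\rangle+\langle\xi_0,\tilde x\rangle\langle S\xi_0,\tilde x\rangle-\frac{\epsilon^2}{2k}\langle\tilde x,S\tilde x\rangle+\tilde O(\kappa^r+V^{3/2}).$$

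The first term has mean zero over the training noise. The second has mean $\sigma^2\langle\tilde x,S^2\tilde x\rangle/k$ over $\mathcal D$. The Gaussian quadratic forms satisfy $\langle\tilde x,S^j\tilde x\rangle=\operatorname{tr}S^{j+1}+\tilde O(\sqrt N)$. Thus, almost surely,

$$k^2\psi_k=\sigma^2\operatorname{tr}S^3-\tfrac12\epsilon^2\operatorname{tr}S^2+o(N).$$

By (A1), $\operatorname{tr}S^j\sim(c_0/\kappa)^{1/a}I_j$, where $I_j=\int_0^\infty(1+t^a)^{-j}dt$. Integration by parts gives $I_3=(1-\frac1{2a})I_2$, and the claim follows.

**(b)** For every small $\delta>0$, we have $F(u)\le Cu^{2(r-\delta)}$. So Proposition A.1 applies with $r-\delta$ in place of $r$.

There is also a sequence $u_n\downarrow0$ with $F(u_n)-F(u_n/2)>u_n^{2(r+\delta)}$. Otherwise, dyadic summation would give $F(u)=O(u^{2(r+\delta)})$, contradicting the definition of $r$.

Choose $k_n$ whose penalty $\kappa$ satisfies $\kappa/u_n\to1$. The standard deviation $\sigma_n$ of $X_{k_n}$ is at least $c\kappa^{r+\delta}$. For small $\delta$, the error in Proposition A.1 is then $o(\sigma_n)$ in $L^2$.

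Write $X_{k_n}/\sigma_n=\langle e_n,g\rangle$, where $\|e_n\|=1$. Each fixed coordinate of $e_n$ is $O(\kappa/\sigma_n)$, which tends to zero. For any event $E$ determined by $z$, approximate $\Pr(E\mid g)$ in $L^1$ by functions of finitely many coordinates. This gives

$$\Pr\big(E\cap\{\epsilon\psi_{k_n}>0\}\big)\to\tfrac12\Pr(E).$$

Taking $E=\{\epsilon\psi_k\le0\text{ for all }k\ge K\}$ forces $\Pr(E)=0$. The same holds with the signs reversed. A union over $K$ completes the proof.

**(c)** Now $\epsilon=0$ and $\xi_0=0$. Hence $\hat\epsilon=U_k+\tilde O(\kappa^r\sqrt V)$ and $\hat u=\omega+\tilde O(\kappa^r\sqrt V)$. Equation (9) gives

$$k\psi_k=U_kX_k+\tilde O(\kappa^{2r}\sqrt V).$$

By Lemma A.2, with $t=\log(1/\kappa)$, almost surely

$$k\kappa^{-2r}\psi_k=C_0C_1G_0(t)G_1(t)+o(1).$$

Apply the ergodic theorem as in Lemma A.3, and then Sheppard's formula.

**(d)** Use the real Fourier basis as the features $g_j$. Then $\|\tilde x\|^2=N\asymp\kappa^{-1/a}$ for every $x$. Comparing lattice sums with integrals shows that the target's spectral weights, summed over eigenvalues at most $u$, satisfy the relation in (A3).

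The identities leading to (9) do not use Gaussianity, and (T2) and (T3) still apply. We take moments jointly over $f^*$, $\mathcal D$ and $z$. At each $x$, the bias $U_k(x)$ is Gaussian with variance $O(\kappa^{2r})$. Hence

$$\omega=\tilde O(\kappa^r),\qquad \xi=\tilde O(\sqrt V),\qquad \hat u=\omega-S\xi+\tilde O(R).$$

In place of (T1), use $\mathbb E\langle u,\tilde x\rangle^2\le\mathbb E\|u\|^2$ for $u$ independent of $x$. Work on the overwhelming event $\|\hat H^{-1}\|\le2$, where $0\le h\le2V$. There both $\hat\epsilon/(1+h)-\epsilon$ and $\langle\hat u,\tilde x\rangle$ have $L^2$ norm $O(k^\delta\sqrt R)$. The last term of (9) is at most $2V\hat\epsilon^2$ in absolute value. Cauchy–Schwarz gives

$$\mathbb E\big|k\Delta+\epsilon\langle\omega-S\xi,\tilde x\rangle\big|=O(k^\delta R).$$

Since $\mathbb E[\xi\mid f^*]=0$, it follows that $\mathbb E|k\psi_k-\epsilon X_k|=O(k^\delta R)$. After division by $\kappa^r$, this bound is summable along $k=\lceil q^i\rceil$ for small $\delta$. So $k\psi_k=\epsilon X_k+o(\kappa^r)$ almost surely along that sequence.

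Given $x$, combine the sine and cosine terms of $f^*(x)$ at each frequency. This writes $X_k=\sum_j\zeta_j\phi(\mu_j/\kappa)$, with independent centered Gaussians $\zeta_j$ whose variances do not depend on $x$. Lemma A.2 yields (2). The sequence $G(\gamma i\log q)$ is mixing, so it takes both signs, bounded away from zero, infinitely often. ∎
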